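# Parsimony, Large State Spaces, and a Threshold at Mutation Probability 1/5

Claude

*Autonomous unpublished manuscript*

Steel and Penny showed that maximum parsimony (MP) is statistically consistent if the number of character states is large enough, provided that the mutation probability on each edge lies between fixed bounds *a* and *b* and that no target state is strongly favored. Their argument needs exponentially many states in the number *n* of taxa. Here we show that the true requirement, for Markov models on binary trees, changes abruptly at *b* = 1/5. If *b* < 1/5, a number of states that is independent of *n*, and polynomial in 1/*a*, suffices for all trees. If *b* > 1/5 and *a* is small enough, then for every number of states there is a tree on which MP is inconsistent, even under the Poisson model, and the number of states needed lies between two positive powers of *n*. The polynomial upper bound holds for all 0 < *a* ≤ *b* < 1. Whether a bounded number of states suffices at *b* = 1/5 itself is left open.

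Key words: phylogeny, maximum parsimony, statistical consistency, multistate characters, phase transition.

## Introduction

Maximum parsimony (MP) can converge on the wrong tree as data accumulate (Felsenstein 1978), and it has further ways of doing so when there are more than four taxa (Hendy and Penny 1989; Kim 1996). The cause is homoplasy: separate lineages arrive at the same state by chance. One would therefore expect characters with very many possible states to be safer than nucleotides.

Steel and Penny (2000, Theorem 3) turned this expectation into a theorem. Suppose that mutation probabilities lie between *a* and *b*, and that a mutation leads to any one state with probability at most $c/(r-1)$, where *r* is the number of states. They proved that MP is consistent on all binary trees with *n* leaves once *r* is large in terms of *n*, *a*, *b*, and *c*. Their proof takes its signal from characters that mutate just once in the whole tree, and so it calls for *r* of order

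$$(c/a)\,n^2(1-b)^{-2n}.$$

This leaves open whether any fixed state space protects MP as taxa are added.

Later work has dealt with neighboring questions. Steel (2001) gave an explicit condition for consistency under the Poisson model, which limits the total amount of change in the tree. Steel and Penny (2004, 2005) related MP to maximum likelihood on large state spaces. Galla, Wicke, and Fischer (2017) showed that MP can remain inconsistent when the state space is enlarged by grouping sites into tuples. For infinitely many states, where there is no homoplasy, Mossel and Steel (2004) found that the number of characters needed to recover a tree passes from logarithmic to polynomial in *n* at mutation probability 1/2. There are also results on how well parsimony estimates the root state of a large known tree (Gascuel and Steel 2010; Herbst, Li, and Steel 2018; Roch and Wang 2021). We know of no published result that removes the dependence on *n* from Steel and Penny's theorem, or that identifies when it cannot be removed.

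In this paper we do both. The dependence disappears for $b<1/5$, and the constant 1/5 cannot be increased. In the worst case the dependence is polynomial rather than exponential.

## What Is Assumed, and What Is Being Counted?

Let *T* be a rooted binary tree with $n\ge4$ labeled leaves, and let *S* be a set of $r\ge 2$ states. The root receives a state from any distribution, and a Markov process then assigns a state $\sigma(v)$ to every other vertex *v*. Each edge may have its own transition matrix. An edge $(u,v)$ *mutates* if $\sigma(v)\ne\sigma(u)$.

Given $0<a\le b<1$ and $c\ge1$, we call this an $(n,a,b,c)$*-model* if, for every edge $(u,v)$ and whatever the state at *u*:

1. the probability that the edge mutates lies in $[a,b]$; and
2. given that it mutates, each state has probability at most $c/(r-1)$ of appearing at *v*.

These are the constraints of Steel and Penny (2000), with the first one read as holding for every starting state. The process need not be stationary or reversible, and some states may be more mutable than others. The *Poisson model* is the special case in which each edge has a single mutation probability and all new states are equally likely, so that $c=1$.

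The states at the leaves form a character *f*, and the data are independent copies of *f*. Write $l(f,T)$ for the parsimony score, and regard two trees as equal if they agree after the root is suppressed. For a binary tree $T'\ne T$ on the same leaves, put

$$\Delta=l(f,T')-l(f,T).$$

By the law of large numbers, MP is consistent if $E[\Delta]>0$ for every such $T'$. If $E[\Delta]<0$ for some $T'$, the probability that *T* is a most parsimonious tree tends to 0.

Let $R(n,a,b,c)$ be the least integer $R\ge2$ such that MP is consistent for every $(n,a,b,c)$-model with at least *R* states. Steel and Penny's theorem says that *R* is finite. Our concern is how it varies with *n*.

## When Does One State Space Serve for All Trees?

Our main result is the following. It is proved in section (a) of the appendix.

THEOREM 1. *For each* $b<1/5$ *there is a constant* $K=K(b)$ *such that MP is statistically consistent for every* $(n,a,b,c)$*-model with*

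$$r-1\ \ge\ c\,a^{-K},$$

*whatever the number of leaves. Moreover,* $E[\Delta]\ge a^{K}$ *for every binary tree* $T'\ne T$.

The theorem does not rest on characters being free of homoplasy. With *r* fixed and *n* large, a typical character undergoes far more mutations than there are states. What matters is that chance coincidences seldom occur where they could affect the comparison of *T* with $T'$.

The proof discards the subtrees that *T* and $T'$ share and shortens the chains that they share. It then shows that both the support for *T* and the effect of coincidences scale with the size of what is left. These two reductions come from work on distances between trees (Allen and Steel 2001; Kelk et al. 2016). Our way of finding many disagreements between the reduced trees is adapted from Jones, Kelk, and Stougie (2021). They construct one character that separates two trees well, whereas we need a random character to do so on average.

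A power of $1/a$ is unavoidable in Theorem 1. Felsenstein's four-taxon example is already inconsistent when $r-1<b^2/(28a)$; see the end of section (b) of the appendix.

The number 1/5 comes from the algorithm of Fitch (1971). This gives each leaf *x* the set $F_x=\{\sigma(x)\}$. At an interior vertex *v*, the *Fitch set* $F_v$ is the intersection of the two children's sets if that is nonempty, and their union otherwise. A subtree common to *T* and $T'$ affects $\Delta$ only through the Fitch set at its top. Small sets rarely meet by chance, but sets with about $\sqrt r$ elements often do.

The following informal calculation indicates when large sets arise. Take infinitely many states and a deep balanced tree with mutation probability $p<1/2$ on every edge. A Fitch set contains the true state of the parent vertex with probability $x=(1-2p)/(1-p)$. Let *A* be the probability that the set is large, and *B* the probability that it is large and lacks that state. If large sets are rare, moving up one level replaces these by approximately

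$$A'=2(1-x)A+2xB,\qquad B'=pA'+2(1-p)(1-x)B.$$

At $p=1/5$ we have $x=3/4$ and $A'+5B'=A+5B$. This is the balance point between large sets dying out and multiplying. Lemmas 1 and 3 in the appendix give the rigorous statements for finite *r*.

## Can MP Fail However Many States There Are?

Above 1/5, Fitch sets keep growing until they are large enough to meet by chance. Extra states postpone this to a greater depth but do not prevent it. The next theorem is proved in section (b) of the appendix.

THEOREM 2. *For each b with* $1/5<b<1$ *there are constants* $a_0=a_0(b)>0$ *and* $K'=K'(b)$ *with the following property. For every* $r\ge2$ *and every* $n\ge r^{K'}$*, there is an r-state Poisson model on a binary tree with n leaves, with all mutation probabilities strictly between* $a_0$ *and b, for which MP is statistically inconsistent.*

The important point is that $a_0$ does not depend on *r*. On four taxa, the short edges in Felsenstein's example must shrink as *r* grows. Here each of the two long edges is replaced by a deep subtree, and the same two mutation probabilities then work for every *r*.

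Note that MP is consistent on each of these trees if there are infinitely many states. For $b<1/2$, logarithmically many such characters are even enough to determine the tree (Mossel and Steel 2004). Between 1/5 and 1/2, therefore, the infinite-state model can be a poor guide to the behavior of MP on large trees with any fixed number of states.

The trees in Theorem 2 have polynomially many leaves in terms of *r*, and this many are necessary.

THEOREM 3. *For each* $b<1$ *there is a constant* $C=C(b)$ *such that MP is statistically consistent for every* $(n,a,b,c)$*-model with*

$$r-1\ \ge\ C\,(c/a)\,n^{\,3+4\log_2(1/(1-b))}.$$

The proof, in section (c) of the appendix, is short. It combines Steel and Penny's bound on repeated states with the idea of using quartets of logarithmic depth (Erdős et al. 1999; Mossel and Steel 2004). The three theorems together give the following.

COROLLARY. *Fix a, b, and c. If* $b<1/5$*, then* $R(n,a,b,c)$ *is bounded as* $n\to\infty$*. If* $b>1/5$ *and* $a\le a_0(b)$*, then* $R(n,a,b,c)=n^{\Theta(1)}$.

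## The Limits of These Results: Open Questions

We have not decided whether *R* is bounded when $b=1/5$. Nor does Theorem 2 cover models in which *a* is close to *b*. If all edges have the same mutation probability, a bounded number of states may suffice beyond 1/5. The exact exponent of *n* in the corollary is also unknown.

Apart from the threshold itself, our constants are very wasteful. Theorem 1 gives no guarantee for the 20 amino acids or the 64 codons, and it would be useful to know the smallest possible value of $K(b)$.

In summary, under the constraints studied here, whether a large state space protects MP on trees of all sizes is governed by the amount of change on individual edges. Below a mutation probability of 1/5 per edge, the total amount of change in the tree does not matter.

## LITERATURE CITED

ALLEN, B. L., and M. STEEL. 2001. Subtree transfer operations and their induced metrics on evolutionary trees. Ann. Combin. **5**:1–15.

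ERDŐS, P. L., M. A. STEEL, L. A. SZÉKELY, and T. WARNOW. 1999. A few logs suffice to build (almost) all trees (I). Random Struct. Algorithms **14**:153–184.

FELSENSTEIN, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. **27**:401–410.

FITCH, W. M. 1971. Toward defining the course of evolution: minimum change for a specific tree topology. Syst. Zool. **20**:406–416.

GALLA, M., K. WICKE, and M. FISCHER. 2017. On the statistical inconsistency of maximum parsimony for *k*-tuple-site data. arXiv:1706.05568.

GASCUEL, O., and M. STEEL. 2010. Inferring ancestral sequences in taxon-rich phylogenies. Math. Biosci. **227**:125–135.

HARTIGAN, J. A. 1973. Minimum mutation fits to a given tree. Biometrics **29**:53–65.

HENDY, M. D., and D. PENNY. 1989. A framework for the quantitative study of evolutionary trees. Syst. Zool. **38**:297–309.

HERBST, L., T. LI, and M. STEEL. 2018. Quantifying the accuracy of ancestral state prediction in a phylogenetic tree under maximum parsimony. arXiv:1805.00548.

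JONES, M., S. KELK, and L. STOUGIE. 2021. Maximum parsimony distance on phylogenetic trees: a linear kernel and constant factor approximation algorithm. J. Comput. Syst. Sci. **117**:165–181.

KELK, S., M. FISCHER, V. MOULTON, and T. WU. 2016. Reduction rules for the maximum parsimony distance on phylogenetic trees. Theor. Comput. Sci. **646**:1–15.

KIM, J. 1996. General inconsistency conditions for maximum parsimony: effects of branch lengths and increasing numbers of taxa. Syst. Biol. **45**:363–374.

MOSSEL, E., and M. STEEL. 2004. A phase transition for a random cluster model on phylogenetic trees. Math. Biosci. **187**:189–203.

ROCH, S., and K.-C. WANG. 2021. Sufficient condition for root reconstruction by parsimony on binary trees with general weights. Electron. Commun. Probab. **26**:1–13.

SEMPLE, C., and M. STEEL. 2003. Phylogenetics. Oxford University Press, Oxford, England.

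STEEL, M. 2001. Sufficient conditions for two tree reconstruction techniques to succeed on sufficiently long sequences. SIAM J. Discrete Math. **14**:36–48.

STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

———. 2004. Two further links between MP and ML under the Poisson model. Appl. Math. Lett. **17**:785–790.

———. 2005. Maximum parsimony and the phylogenetic information in multistate characters. Pp. 163–178 *in* V. A. ALBERT, ed. Parsimony, phylogeny, and genomics. Oxford University Press, Oxford, England.

## Appendix

Throughout, $q=c/(r-1)$. The *span* of a set *Y* of leaves of a tree *U* is the smallest subtree containing *Y*. Suppressing its vertices of degree 2 gives $U|Y$. A *cherry* is a pair of leaves with the same neighbor.

If each leaf *x* carries a nonempty set $F_x$ of states, then $l(F,U)$ denotes the minimum of $l(f,U)$ over all *f* with $f(x)\in F_x$. We use four standard facts.

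**(P1)** Replacing a pendant rooted binary subtree by one leaf that carries its Fitch set lowers the score by an amount depending only on that subtree and its leaf states (Fitch 1971; Hartigan 1973).

**(P2)** The number $l(f,U)+1$ is the least number of connected sets into which the vertices of *U* can be divided so that no set contains leaves in different states. Hence the score depends only on the partition of the leaves into classes of equal state, and refining that partition cannot lower it. With $\nu$ classes the score is at least $\nu-1$, with equality if their spans are disjoint. If there are *i* disjoint pairs of classes such that the two spans in each pair meet, the score is at least $\nu-1+i$, since one class in each pair must be split.

**(P3)** If the vertices of *U* are divided into *s* connected sets with leaf sets $Y_1,\dots,Y_s$, then

$$0\ \le\ l(F,U)-\sum_i l(F,U|Y_i)\ \le\ s-1 .$$

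**(P4)** For any positive integer *L*, a tree with *V* vertices and maximum degree at most 3 can be divided into at most $V/L+1$ connected sets, each with at most $2L$ vertices. To see this, root the tree at a leaf and repeatedly remove a minimal pendant subtree with at least *L* vertices.

### (a) Proof of Theorem 1

We begin with two lemmas. For a vertex *v*, let $d_v$ be the least $d\ge0$ such that every element of $F_v$ is the state of *v* or of a descendant within distance *d* of *v*.

LEMMA 1. *Let* $b<1/5$ *and* $\mu=b+4/5$*. There is* $q_0=q_0(b)>0$ *such that, if* $q\le q_0$*, then for every vertex v, conditional on any value of* $\sigma(v)$,

$$P[d_v\ge h]\le6\mu^h\quad(h\ge0),\qquad P[F_v=\{\sigma(v)\}]\ge\tfrac12 .$$

*Proof.* Put $\delta=1/5-b$, $\eta=(\delta/24)^2$, and $\lambda=(3+5b)/4$. Then

$$\lambda+6\sqrt\eta=\mu,\qquad (1-b)\left(\tfrac{15}{16}-\eta\right)\ge\tfrac34 .$$

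Choose *m* with $12\mu^m\le\eta/2$, and let $q_0=4^{-m}\eta/2$. We show by induction on the height of *v* that, conditional on any value of $\sigma(v)$ and for all $h\ge0$,

$$P[\sigma(v)\in F_v]\ge\tfrac{15}{16}-\eta,\qquad P[d_v\ge h]\le6\mu^h,\qquad P[d_v\ge h,\ \sigma(v)\notin F_v]\le\mu^h. \tag{1}$$

All claims are immediate for a leaf. Suppose that *v* has children $v_1,v_2$, and write $F_i,d_i$ for $F_{v_i},d_{v_i}$. Condition on $\sigma(v)=\alpha$, so that the two sides are independent. Say that $v_i$ *transmits* if $\sigma(v_i)=\alpha$ and $\alpha\in F_i$. By induction, each child transmits with probability at least 3/4, and

$$A_i:=P[d_i\ge h]\le6\mu^h,\qquad B_i:=P[d_i\ge h,\ v_i\text{ does not transmit}]\le(1+5b)\mu^h .$$

For the second bound, if the edge to $v_i$ mutates with probability $p\le b$, then $B_i\le 6p\mu^h+(1-p)\mu^h$.

Say that there is an *accident* if $F_1\cap F_2$ contains a state other than $\alpha$. If $d_1,d_2<m$, such a state occurs at one of the fewer than $2^m$ vertices in the top *m* levels of the first side. It is also produced by a mutation on one of the fewer than $2^m$ edges entering the top *m* levels of the second side. By independence of the sides,

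$$P[\text{accident}]\le12\mu^m+4^mq\le\eta .$$

When there is no accident, $\alpha\in F_v$ if either child transmits, and $F_v=\{\alpha\}$ if both do. This gives the first inequality in (1), and also $P[F_v=\{\alpha\}]\ge9/16-\eta\ge1/2$.

The other two inequalities in (1) are trivial for $h=0$. Consider the event $d_v\ge h+1$. If it occurs with $F_1\cap F_2\neq\emptyset$, then there is an accident and both $d_i\ge h$. This case has probability at most

$$\min\{\eta,\,36\mu^{2h}\}\le6\sqrt\eta\,\mu^h .$$

If it occurs with $F_1\cap F_2=\emptyset$, then some $d_i\ge h$ and the children do not both transmit. This case has probability at most

$$\sum_{i=1}^2\left(B_i+\tfrac14(A_i-B_i)\right)\le2\left(\tfrac64+\tfrac34(1+5b)\right)\mu^h=6\lambda\mu^h .$$

If in the latter case we also have $\alpha\notin F_v$, then neither child transmits, and the probability is at most

$$\tfrac14(B_1+B_2)\le\tfrac12(1+5b)\mu^h\le\lambda\mu^h .$$

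Adding the two cases and using $\lambda+6\sqrt\eta=\mu$ gives (1) for $h+1$. ∎

Now let $U\ne U'$ be unrooted binary trees with the same leaves. Call a leaf *plain* if it belongs to no cherry of either tree. *Link* two plain leaves if their neighbors are adjacent in both trees. The components of the resulting graph on the leaves are the *runs*. A leaf that is not plain is a run by itself. A run of plain leaves can be listed so that their neighbors form a path, in that order, in both trees.

A *conflict* consists of four leaves $(w,x;y,z)$ such that the *w*–*x* and *y*–*z* paths are vertex-disjoint in *U* but meet in $U'$. It is *short* if each of the two paths has at most 603 edges in *U*.

LEMMA 2. *Suppose that* $U\ne U'$ *have at most one common cherry and have k runs. Then there are* $j\ge1$ *short conflicts, no two sharing a leaf, with* $k\le2\cdot10^5\,j$.

*Proof.* Divide the vertices of *U* into *units*. Each run of plain leaves forms a unit together with its neighbors, and every other vertex is a unit by itself. There are fewer interior vertices than leaves, so the interior vertices of the second kind are fewer than the nonplain leaves. Hence there are at most $2k$ units.

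Contracting the units gives a tree of maximum degree at most 3. By (P4), we can collect the units into at most $k/150+1$ connected *groups* of at most 600 units each. If $k\le300$, we use a single group.

Call a group with leaf set *Y* *discordant* if $U|Y\ne U'|Y$. Call a pair of groups discordant if the spans of their leaf sets meet in $U'$. Select a maximal collection of discordant groups and discordant pairs in which no group is used twice, and let *j* be the number of its members.

*Each member supplies a short conflict.* Distinct binary trees differ on some four leaves (Semple and Steel 2003, Theorem 6.3.5). Also, a span of two or more leaves is the union of the paths between them. So each member supplies a conflict $(w,x;y,z)$ whose paths in *U* lie within its groups.

List *w*, then the other plain leaves adjacent to the *w*–*x* path of *U* in their order along it, and then *x*. Make a similar list for *y* and *z*. The paths in $U'$ between consecutive entries of the first list cover the *w*–*x* path of $U'$, and likewise for the second list. Thus some consecutive pair from the first list and some consecutive pair from the second form a conflict.

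Its leaves belong to the same groups as before. On each of its two paths in *U*, all interior vertices except possibly the first and last are one-vertex units of a single group. The conflict is therefore short. Different members give conflicts with no leaf in common.

*Counting the runs.* Let $t\le1200j$ be the number of runs in selected groups. Let $Y_1,\dots,Y_s$ be the nonempty leaf sets of the other groups, so that $s\le k/150+1$. By maximality, $U|Y_i=U'|Y_i=:H_i$, and the spans of the $Y_i$ are disjoint in each tree. Call an edge of $H_i$ *broken* if it is subdivided in *U* or in $U'$. Let $H_i$ have $\beta_i$ broken edges, and put $\beta=\sum\beta_i$. We claim that

$$\beta\le8(s+t). \tag{2}$$

In either tree, delete all but one leaf from each of the *t* runs, suppressing vertices of degree 2. An edge of $H_i$ that was subdivided stays subdivided. Indeed, if a subtree hanging from that edge contains a cherry, the leaves of the cherry are not plain and so are kept. If the subtree is a single deleted leaf, then its whole run hangs from the same edge, and one leaf of that run is kept.

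Now contract each span to a point. In the resulting tree all but at most $s+t$ vertices have degree 3, so there are at most $2(s+t)$ edges. Each subdivided edge of an $H_i$ accounts for a different end of one of these edges. Summing over the two trees gives (2).

If $|Y_i|\le3$, then $Y_i$ contains at most three runs. Otherwise, let $H_i$ have $\gamma_i$ cherries. A cherry with neither edge broken is common to *U* and $U'$, so $\sum\gamma_i\le\beta+1$.

Call a leaf of $H_i$ *regular* if it is in no cherry of $H_i$ and its neighbor meets no broken edge. At most $2\gamma_i+2\beta_i$ leaves are not regular. Regular leaves are plain, and two of them are linked if their neighbors are adjacent in $H_i$. The neighbors of the leaves outside cherries form at most $2\gamma_i-3$ paths of $H_i$, and at most $2\beta_i$ of these leaves are not regular. So the regular leaves lie in at most $2\gamma_i+2\beta_i$ runs, and $Y_i$ contains at most $4\gamma_i+4\beta_i$ runs in all. Therefore

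$$k\le t+3s+4(2\beta+1)\le67(s+t)+4\le\tfrac{67}{150}k+80400j+71,$$

which gives $k\le160800j+142$. If $j=0$, then $k\le300$ and there is a single group. That group is discordant because $U\ne U'$, contrary to maximality. Hence $j\ge1$, and the lemma follows. ∎

To prove the theorem, assume $q\le q_0$ and fix a binary tree $T'\ne T$.

**Step 1. Removing common subtrees.** Consider the nonroot vertices of *T* whose subtree of descendants also occurs, as a rooted tree, as a pendant subtree of $T'$. Let $\Lambda$ consist of those with no proper ancestor of this kind. Their subtrees partition the leaves.

Deleting everything below $\Lambda$ turns *T* into a rooted tree $T_0$ with leaf set $\Lambda$. Let *U* be its unrooted version, and let $U'$ be the tree obtained in the same way from $T'$. Then $U\ne U'$, so $|\Lambda|\ge4$. By (P1),

$$\Delta=l(F,U')-l(F,U).$$

By the choice of $\Lambda$, two siblings of $T_0$ cannot form a cherry of $U'$. At most one cherry of *U* is not a pair of siblings, namely one whose path passes through the root. So Lemma 2 applies, and we fix the *j* short conflicts that it provides.

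We generate the process so that an edge *e* mutates exactly when an independent uniform variable $\xi_e\in[0,1]$ falls below its mutation probability for the current state. Call an edge of $T_0$ *forced* if $\xi_e<a$, and *quiet* if $\xi_e\ge b$. Forced edges mutate, and quiet edges do not.

Given all the variables on $T_0$, the events $F_x=\{\sigma(x)\}$ for $x\in\Lambda$ are independent, and each has probability at least 1/2 by Lemma 1. Using extra randomness, choose within each of them an event "*x* is *clean*" of conditional probability exactly 1/2. These events are independent of one another and of the $\xi_e$ on $T_0$.

**Step 2. Shortening long runs.** Setting aside the $4j$ leaves of the conflicts splits the runs into at most $k+4j$ stretches of consecutive leaves. Let *M* be a positive integer. In each stretch with more than $4M$ leaves, delete from both trees all but the first $2M$ and the last $2M$. Call the resulting trees $U_*$ and $U'_*$, and put $\Delta_*=l(F,U'_*)-l(F,U_*)$. The conflicts survive, and the number of leaves is now

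$$N\le4M(k+4j)+4j\le10^6Mj .$$

Consider the stretches one at a time. Let $l_0$ be the score of the deleted middle part on its own, which is the same in both trees. The deletion removes this part and its two bounding edges, and inserts one edge. It therefore lowers the score of either tree by between $l_0-1$ and $l_0+2$, and changes the difference of the scores by at most 3.

Call two consecutive leaves of a stretch an *anchor* if they carry the same singleton set $\{\alpha\}$. Let $u,u'$ be their neighbors, and let $y,y'$ be the remaining neighbors of $u,u'$. In any assignment of states, the five edges at *u* and $u'$ cost at least the number of the vertices $y,y'$ that are not in state $\alpha$. Assigning $\alpha$ to both *u* and $u'$ attains this bound.

Suppose that both retained ends of a stretch contain an anchor. We may then fix the states at both anchors in this way, in either tree, before or after the deletion. The score splits into a part between the anchors, which is the same for the two trees, and a remainder, which the deletion does not affect. So in this case the difference of the scores is unchanged.

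Two consecutive leaves form an anchor if both are clean and the at most four edges between them in $T_0$ are quiet. This has probability at least $\frac14(\frac45)^4>\frac1{10}$, independently for the *M* disjoint pairs at each end. Hence

$$E|\Delta-\Delta_*|\le6(0.9)^M(k+4j)\le2\cdot10^6(0.9)^Mj. \tag{3}$$

**Step 3. The support for T.** Define a character *g* on the *N* remaining leaves as follows. Distinct leaves *x* and *y* are in the same class exactly when $\sigma(x)\in F_x$, $\sigma(y)\in F_y$, and no edge between them in $T_0$ mutates. Let $\nu$ be the number of classes.

The classes have disjoint spans in $U_*$, and we can choose states from the sets $F_x$ so as to be constant on each class. By (P2), $l(F,U_*)\le\nu-1$.

Say that a conflict $(w,x;y,z)$ is *realized* if its four leaves are clean, all edges of its two paths in $T_0$ are quiet, and all other edges of $T_0$ that meet these paths are forced. Each path has at most 604 edges in $T_0$. Since $a<1/5$, the probability of realization is at least

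$$2^{-4}(4/5)^{1208}a^{1206}\ge a^{2500}=:\kappa .$$

For a realized conflict, $\{w,x\}$ and $\{y,z\}$ are classes of *g*, and their spans meet in $U'_*$. Different conflicts give different classes. By (P2), $l(g,U'_*)$ exceeds $\nu-1$ by at least the number of realized conflicts. Thus

$$E[\,l(g,U'_*)-l(F,U_*)\,]\ge\kappa j. \tag{4}$$

**Step 4. The effect of coincidences.** For any two vertices $w,w'$ of *T*,

$$P[\sigma(w)=\sigma(w')\text{ and some edge between them mutates}]\le2q/a. \tag{5}$$

To see this, condition on the state of their last common ancestor, so that the two lines of descent are independent. Summing over the position of the last mutation, the probability that one line mutates and ends in a prescribed state is at most $\sum_{i\ge0}q(1-a)^i=q/a$. Apply this to each line, prescribing the final state of the other.

Call a pair of leaves $x,y$ of $U'_*$ *misleading* if $F_x\cap F_y\ne\emptyset$ but $g(x)\ne g(y)$. Let *m* be a positive integer, and suppose that $d_x,d_y<m$ and $\tau\in F_x\cap F_y$. Then $\tau$ is the state of a vertex *w* at distance less than *m* below *x*, and of a vertex $w'$ at distance less than *m* below *y*. If no edge between *w* and $w'$ mutates, then $\sigma(x)=\sigma(y)=\tau$ and $g(x)=g(y)$. By Lemma 1 and (5), a given pair is therefore misleading with probability at most

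$$\epsilon:=12\mu^m+2\cdot4^mq/a .$$

Let *L* be a positive integer. By (P4), divide $U'_*$ into at most $2N/L+1$ connected pieces with at most $2L$ leaves each. On a piece with no misleading pair, every choice of states from the sets $F_x$ refines *g*, so the score of *F* is at least that of *g*. On any other piece, the score of *g* is at most $2L$. At most $NL$ pairs of leaves share a piece. Applying (P3) to both *F* and *g*, we obtain

$$E[\,l(F,U'_*)-l(g,U'_*)\,]\ge-2N/L-2NL^2\epsilon. \tag{6}$$

**Step 5. Choosing the parameters.** Write $C_0=2\cdot10^6$. Combining (3), (4), and (6) gives

$$\frac{E[\Delta]}{j}\ \ge\ \kappa-C_0(0.9)^M-\frac{C_0M}{L}-12C_0ML^2\mu^m-\frac{2C_0ML^24^mq}{a}.$$

Choose *M*, then *L*, then *m*, as the least positive integers that make the first three subtracted terms at most $\kappa/8$ each. Since $\kappa=a^{2500}$, $a<1/5$, and $\mu<1$, each of *M*, *L*, and $4^m$ is at most a power of $1/a$ whose exponent depends only on *b*.

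Hence there is $K=K(b)\ge2501$ such that $q\le a^K$ ensures both that $q\le q_0$ and that the last term is at most $\kappa/8$. None of these choices depends on *n*, *T*, or $T'$. We conclude that $E[\Delta]\ge\kappa j/2\ge a^K$. ∎

### (b) Proof of Theorem 2

Fix *p* with $1/5<p<\min\{b,1/4\}$, and fix a state $\alpha$. A *planted tree of height h* is a complete binary tree with $2^h$ leaves, together with a stem edge above its root. Run the Poisson model on it with mutation probability *p* on every edge, starting from $\alpha$ at the top of the stem. Let $F_h$ be the Fitch set at the bottom of the stem.

LEMMA 3. *There are constants* $\kappa>0$ *and* $K_1$*, depending only on p, with the following property. For every* $r\ge2$ *there is* $h\le K_1\log_2r$ *such that two independent copies* $F,F'$ *of* $F_h$ *satisfy*

$$P[\alpha\notin F\cup F',\ F\cap F'\ne\emptyset]\ge\kappa. \tag{7}$$

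*Proof.* Put

$$\delta=p-\tfrac15,\quad\phi=\frac{\delta}{12},\quad\phi_1=\frac{\phi^2}{7200},\quad\epsilon=\frac{\delta\phi_1}{44},\quad\kappa=\left(\frac{\epsilon}{400}\right)^2(1-e^{-\epsilon/8}),$$

and let $z=\sqrt{\epsilon(r-1)/8}$. If $2z<1$, then $r-1<2/\epsilon$. In that case $h=0$ gives probability $p^2/(r-1)\ge\epsilon/50\ge\kappa$ in (7). So assume $2z\ge1$, which implies

$$\frac{2z}{r-1}\le\frac{4z^2}{r-1}=\frac\epsilon2 .$$

We can generate $F_{h+1}$ as follows. Apply Fitch's rule to independent copies $F,F'$ of $F_h$, obtaining a set *G*. With probability $1-p$, keep *G*. Otherwise (a mutation on the stem), interchange the names of $\alpha$ and a uniformly chosen other state. The set $F_0$ arises in the same way from $G=\{\alpha\}$. After a stem mutation, the set contains $\alpha$ with probability at most $|G|/(r-1)$. Also, given its size and whether it contains $\alpha$, the set $F_h$ is uniformly distributed.

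Let $x_h=P[\alpha\in F_h]$ and $w_h=P[|F_h|>2z]$. Call *h* *tame* if $w_i\le\epsilon/4$ for all $i\le h$. Since $w_0=0$, height 0 is tame. As before, an *accident* means that $F\cap F'$ contains a state other than $\alpha$. For tame *h*,

$$P[\text{accident}]\le2w_h+\frac{4z^2}{r-1}\le\epsilon,\qquad P[\text{the stem mutates},\ \alpha\in F_h]\le w_h+\frac{2z}{r-1}\le\epsilon. \tag{8}$$

We show that tameness is lost within $O(\log r)$ levels, and that (7) holds at the last tame height.

*The true state.* If $h+1$ is tame, then (8) gives

$$(1-p)(2x_h-x_h^2-\epsilon)\le x_{h+1}\le(1-p)(2x_h-x_h^2)+\epsilon .$$

Since $x_0=1-p\ge3/4$, the lower bound shows by induction that $x_h\ge0.6$ for all tame *h*.

The function $(1-p)(2x-x^2)$ is increasing on $[0,1]$, equals $3/4-15\delta/16$ at $x=3/4$, and has slope less than 1 beyond that point. The upper bound therefore gives $x_{h+1}\le\max\{x_h,3/4\}-\delta/2$. Thus $x_h\le3/4$ for all tame $h\ge h_0:=\lceil1/\delta\rceil$.

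*Large sets multiply.* For $t\ge1$, define

$$A_h(t)=P[|F_h|\ge t],\qquad B_h(t)=P[|F_h|\ge t,\ \alpha\notin F_h],\qquad\Phi_h(t)=A_h(t)+5B_h(t).$$

Suppose that $h\ge h_0$, that $h+1$ is tame, and that $\Phi_h(t)\ge\phi_1$. Put $y=\min\{\Phi_h(t),\phi\}$. Independently *mark* each of $F,F'$ with probability $y/\Phi_h(t)$ if its size is at least *t*. Let *A* be the probability that *F* is marked, and *B* the probability that it is marked and lacks $\alpha$. Then $A+5B=y$.

If there is no accident and the two sets do not both contain $\alpha$, then *G* is their disjoint union. The probability that *F* is marked and the sets do not both contain $\alpha$ is

$$B+(A-B)(1-x_h)\ge A/4+3B/4 .$$

The probability that *F* is marked and neither set contains $\alpha$ is at least $B/4$. Both sets are marked with probability at most $y^2$. By inclusion–exclusion and (8),

$$A_{h+1}(t)\ge\tfrac12A+\tfrac32B-y^2-\epsilon,\qquad P[|G|\ge t,\ \alpha\notin G]\ge\tfrac12B-y^2-\epsilon .$$

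Using (8) at height $h+1$, we get

$$B_{h+1}(t)\ge(1-p)P[|G|\ge t,\ \alpha\notin G]+pA_{h+1}(t)-\epsilon\ \ge\ \tfrac p2A+\left(\tfrac12+p\right)B-y^2-2\epsilon .$$

Since $\phi_1\le y\le\phi$, we have $6y^2\le\delta y/2$ and $11\epsilon\le\delta y/4$. Consequently,

$$\Phi_{h+1}(t)\ge\left(1+\tfrac52\delta\right)A+5(1+\delta)B-6y^2-11\epsilon\ \ge\ \left(1+\tfrac\delta4\right)\min\{\Phi_h(t),\phi\}. \tag{9}$$

*Sizes double.* Suppose that *h* is tame and $\Phi_h(t)\ge\phi$. Then $A_h(t)\ge\phi/6$, and (8) gives $B_h(t)\ge pA_h(t)-\epsilon\ge\phi/60$. Two sets that both lack $\alpha$ are disjoint unless there is an accident, so

$$\Phi_{h+1}(2t)\ge A_{h+1}(2t)\ge B_h(t)^2-\epsilon\ge\phi_1. \tag{10}$$

Choose an integer *J* with $(1+\delta/4)^{J-1}\phi_1\ge\phi$. We have $\Phi_{h_0}(1)\ge1$. By (9), (10), and induction on *i*,

$$\Phi_{h_0+iJ}(2^i)\ge\phi\quad\text{whenever }h_0+iJ\text{ is tame.}$$

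The left side is zero once $2^i>r$. So there is a last tame height *h*, and $h\le K_1\log_2r$ for some $K_1$ depending only on *p*.

*The last tame height.* For this *h* we have $w_h\le\epsilon/4<w_{h+1}$. Put $\zeta=P[|F_h|>z,\ \alpha\notin F_h]$. Given any size up to $2z$, the set $F_h$ lacks $\alpha$ with probability at least $p(1-\epsilon/2)\ge1/10$. Hence $P[|F_h|>z]\le w_h+10\zeta$.

If $|G|>2z$, then either both *F* and $F'$ have size greater than $2z$, or they are disjoint and one has size greater than *z*. In the second case, either that set lacks $\alpha$ or the other one does. Since $x_h\ge0.6$,

$$\frac\epsilon4<w_{h+1}\le w_h^2+2\zeta+2(0.4)(w_h+10\zeta)\le0.9\cdot\frac\epsilon4+10\zeta .$$

Thus $\zeta\ge\epsilon/400$.

Finally, condition on both sets lacking $\alpha$ and having given sizes $s,s'>z$. They are then independent uniform subsets of $S\setminus\{\alpha\}$, and they are disjoint with probability at most

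$$\left(1-\frac{s}{r-1}\right)^{s'}\le e^{-z^2/(r-1)}=e^{-\epsilon/8}.$$

The probability in (7) is therefore at least $\zeta^2(1-e^{-\epsilon/8})\ge\kappa$. ∎

To prove the theorem, take *h* from Lemma 3 and put $K'=K_1+2$. Then $n\ge r^{K'}$ implies $n\ge2^{h+1}+2$.

Let the root of *T* have children *u* and *v*. Below *u*, attach a planted tree $T_1$ of height *h* and a rooted caterpillar $T_2$ with $n-2^{h+1}-1$ leaves. Below *v*, attach a second planted tree $T_3$ of height *h* and a single leaf $T_4$. The stems of $T_1$ and $T_3$ start at *u* and *v*. Edges of the planted trees have mutation probability *p*, and all other edges have mutation probability $a_1=\kappa/30$. Let $T'$ have the same four subtrees, but with $T_1,T_3$ on one side of the central edge and $T_2,T_4$ on the other.

Condition on the root state, which by symmetry we may call $\alpha$. Let *Q* be the event that none of the following edges mutates:

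- the edges from the root to *u* and to *v*;
- the edges leading to $T_2$ and to $T_4$;
- the at most three edges of $T_2$ that join its top vertex to two nearest leaves (none, if $T_2$ is a single leaf).

Then $P[Q]\ge1-7a_1$. Given *Q*, the Fitch sets of $T_2$ and $T_4$ are both $\{\alpha\}$, and those of $T_1$ and $T_3$ are independent copies $F,F'$ of $F_h$.

By (P1), we may replace the four subtrees by leaves. On *Q*, the score of the reduced *T* is the number of the sets $F,F'$ that lack $\alpha$. The score of the reduced $T'$ is no greater, as we see by assigning $\alpha$ to both interior vertices. If the event in (7) also occurs, the two scores are 2 and 1. Off *Q* we have $\Delta\le3$. Therefore

$$E[\Delta]\le-(1-7a_1)\kappa+21a_1\le-\kappa+28a_1<0. \tag{11}$$

The theorem follows with $a_0=a_1/2$. ∎

The calculation in (11) also applies when all four subtrees are single leaves, with *b* in place of *p*, *a* in place of $a_1$, and $b^2/(r-1)$ in place of $\kappa$. This gives the four-taxon condition quoted after Theorem 1.

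### (c) Proof of Theorem 3

Fix a binary tree $T'\ne T$. The construction of *U* and $U'$ in Step 1 of section (a), and Lemma 2, place no restriction on *b*. They provide a short conflict among the vertices of $\Lambda$.

Every vertex of *T* has a leaf at distance at most $\log_2n$ below it. Extending the two paths of the conflict to such leaves gives two leaf-to-leaf paths that are vertex-disjoint in *T* and have at most $1208+4\log_2n$ edges in total. The corresponding paths of $T'$ meet.

Choose an edge of *T* that separates the two paths. Let *W* be the event that this edge mutates and no edge of either path does. Then

$$P[W]\ge a(1-b)^{1208+4\log_2n}.$$

Following Steel and Penny (2000), list the $2n-1$ vertices of *T* with ancestors first. Let *Z* be the event that some mutation produces the state of an earlier vertex. Then

$$P[Z]\le q\sum_{i=1}^{2n-2}i\le2n^2q .$$

If *Z* does not occur, each state occupies a connected part of *T*. By (P2), we then have $\Delta\ge0$, and $\Delta\ge1$ if *W* occurs. In all cases $\Delta\ge-(n-1)$. Hence $\Delta\ge\mathbf 1_W-n\mathbf 1_Z$, and

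$$E[\Delta]\ge a(1-b)^{1208}\,n^{-4\log_2(1/(1-b))}-\frac{2cn^3}{r-1}.$$

This is positive under the condition of the theorem with $C=3(1-b)^{-1208}$. ∎
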